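\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Tight Worst-Case Bounds for Algebraic Solutions\\ to Equality-Constrained Minimax Location Problems with Chebyshev Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\maketitle

\begin{abstract}
The minimax location problem with Chebyshev distance is examined for $m$ given points in $\mathbb{R}^{n}$, when the facility is confined to the solutions of a max-plus equation $B\bm{x}=\bm{x}$ with an irreducible matrix. Krivulin's closed-form solution is shown to be optimal in the worst case, up to constant factors, in two respects. First, if the points move with constant velocities, his solution changes velocity $O(mn^{3}\alpha(n))$ times, where $\alpha$ is the inverse Ackermann function, and there are instances in which every optimal trajectory changes velocity $\Omega(mn^{3}\alpha(n))$ times. Second, his expression for the minimum has length $O(mn^{3})$ when written out with the matrix preprocessed and no intermediate result reused, and for some matrices every such formula in $\max$, $\min$, $+$, $\times$ has length $\Omega(mn^{3})$. Under the constraint $B\bm{x}\leq\bm{x}$ both quantities are $O(mn^{2})$. The results follow from tight bounds for location on the max-plus span of $k$ real vectors.
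\end{abstract}

\section{Introduction}

Idempotent algebra gives explicit solutions to a number of approximation and location problems whose feasible sets are not convex. The basic example is the best Chebyshev approximation of a vector by a max-plus linear combination of given vectors \cite{CuninghameGreen79}. It is closely related to the nearest point map of a tropical polytope \cite{Cohen04,Joswig07}.

In \cite{Krivulin12}, Krivulin solves the minimax location problem with Chebyshev distance under the equality constraint $B\bm{x}=\bm{x}$ and under the inequality constraint $B\bm{x}\leq\bm{x}$. The two solutions have the same form, with three nested levels of maximization and minimization. For inequalities, later work \cite{Krivulin14,Krivulin20} replaces the nested expression with a shorter one and admits further constraints. This raises the question whether the solution for equalities can be simplified too.

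One measure of an explicit solution is its length. Another is the number of linear pieces it has when the given points move with constant velocities, which is a usual setting in dynamic location \cite{Atallah85,Megiddo86}. The envelope of $N$ line segments has $\Theta(N\alpha(N))$ pieces in the worst case \cite{Hart86,Wiernik88}, and the lower bound has been transferred to unions of convex polygons \cite{Aronov97} and to parametric spanning trees \cite{Eppstein98}. However, a direct use of the upper bound in the location problem yields two factors $\alpha$. The lower bound does not apply directly either, since the feasible set is fixed and has only $n^{2}$ parameters. We know of no earlier lower bounds on either measure for the equality-constrained problem.

We determine the worst-case order of both measures. For $m$ moving points and a facility confined to the span of $k$ vectors in $\mathbb{R}^{n}$, where $n,k\geq16$, the number of breakpoints is
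$$
\Theta\bigl(mn^{2}k\,\alpha(\min(n,k))\bigr).
$$
The upper bound holds for the solution in \cite{Krivulin12}, and the lower bound holds for every choice of optimal locations. The case $m=1$ describes the distance from a point moving along a line to a tropical polytope. The shortest formula for the minimum has length $\Theta(mn^{2}k)$, even if its constants may depend on the feasible set in an arbitrary way. The first result uses the configuration of Wiernik and Sharir \cite{Wiernik88} as a building block. The second adapts the counting method of Nechiporuk \cite{Nechiporuk66}, in the transcendence degree form due to Kalorkoti \cite{Kalorkoti85}.

Section~2 fixes the notation, and Section~3 collects the results on which the proofs rest. The bounds for a linear span are obtained in Section~4. In Section~5 they are applied to the constrained problems and illustrated with an example.

\section{Definitions and Notations}

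\subsection{Matrices and Vectors}

Products of matrices and vectors are taken in the semifield $\mathbb{R}_{\max,+}$, where addition $\oplus$ is the maximum and multiplication is ordinary addition. Formulas for individual entries are written in ordinary arithmetic.

The pseudo-inverse $\bm{x}^{-}$ of a real vector is its transpose with all signs reversed. For $A\in\mathbb{R}^{n\times k}$ we put $\spn(A)=\{A\bm{y}\mid\bm{y}\in\mathbb{R}^{k}\}$.

Let $B$ be an $n\times n$ matrix with entries in $\mathbb{R}\cup\{-\infty\}$. It is irreducible if the digraph of its finite entries is strongly connected. We write $B^{\ast}=B^{0}\oplus\cdots\oplus B^{n-1}$ and denote the largest diagonal entry of $BB^{\ast}$ by $\Tr(B)$. The matrix $B^{+}$ consists of the columns of $BB^{\ast}$ with diagonal entry $0$. In \cite{Krivulin12} dependent columns are also removed from $B^{+}$, which does not affect the span.

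\subsection{Location Problem}

Given points $\bm{r}_{\nu}=(r_{i\nu})\in\mathbb{R}^{n}$, addends $w_{\nu}\in\mathbb{R}$, $\nu=1,\ldots,m$, and a set $S\subset\mathbb{R}^{n}$, the problem is to find
\begin{equation}\label{P}
\Delta=\min_{\bm{x}\in S}\max_{1\leq\nu\leq m}\bigl(\|\bm{x}-\bm{r}_{\nu}\|_{\infty}+w_{\nu}\bigr).
\end{equation}
The objective function equals $\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$, where
\begin{equation}\label{E-pq}
p_{i}=\max_{\nu}(r_{i\nu}+w_{\nu}),
\qquad
q_{i}=\min_{\nu}(r_{i\nu}-w_{\nu}).
\end{equation}

\subsection{Trajectories and Formulas}

The points \emph{move uniformly} if each $\bm{r}_{\nu}$ is an affine function of time $t\in\mathbb{R}$, while $S$ and the addends stay fixed. An \emph{optimal trajectory} is any function $\bm{x}(t)$ that solves \eqref{P} at each time. A \emph{breakpoint} of a function is a time that has no neighborhood on which the function is affine.

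A \emph{formula} is a binary tree whose leaves are variables or real constants, and whose inner nodes are the ordinary operations $\max$, $\min$, $+$, $\times$. This covers the scalar operations of $\mathbb{R}_{\max,+}$, including inversion and roots. The \emph{length} of a formula is the number of leaves that are variables. A formula for $\Delta$ has variables $r_{i\nu}$ and $w_{\nu}$ and must be correct for all their values. Its shape and constants may depend on $S$ and $m$ in any way. The length does not bound the running time of algorithms that store intermediate results.

The inverse Ackermann function $\alpha$ is taken to be positive. It is nondecreasing and unbounded, and satisfies $\alpha(2^{N})\leq\alpha(N)+O(1)$ (see \cite{Sharir95}). In the statements below, the constants in $O$ and $\Omega$ are absolute.

\section{Preliminary Results}

\subsection{The Closed-Form Solution}

The next statement combines Theorems~2 and~3 and Lemma~2 of \cite{Krivulin12}.

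\begin{theorem}[Krivulin]\label{T-K}
If $S=\spn(A)$ with $A\in\mathbb{R}^{n\times k}$, then the minimum in \eqref{P} and a point at which it is attained are given, in terms of $\mathbb{R}_{\max,+}$, by
\begin{equation}\label{E-K}
\Delta=\sqrt{(A(\bm{q}^{-}A)^{-})^{-}\bm{p}},
\qquad
\bm{x}=\Delta A(\bm{q}^{-}A)^{-}.
\end{equation}
Let $B$ be irreducible. If $\Tr(B)=0$, the real solutions of $B\bm{x}=\bm{x}$ form the set $\spn(B^{+})$. If $\Tr(B)\leq0$, those of $B\bm{x}\leq\bm{x}$ form the set $\spn(B^{\ast})$.
\end{theorem}

By irreducibility, these matrices $B^{+}$ and $B^{\ast}$ have real entries. In ordinary notation, \eqref{E-K} reads
\begin{equation}\label{E-ghf}
\begin{gathered}
g_{l}=\max_{j}(a_{jl}-q_{j}),
\qquad
h_{i}=\min_{l}(g_{l}-a_{il}),
\qquad
f_{i}=p_{i}+h_{i},
\\
2\Delta=\max_{i}f_{i},
\qquad
x_{i}=\Delta-h_{i}.
\end{gathered}
\end{equation}

The optimal point need not be unique, but some of its coordinates are forced.

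\begin{lemma}\label{L-forced}
Suppose that $f_{i}=2\Delta$, that the minimum in $h_{i}$ is attained only at column $l$, and that $g_{l}=a_{jl}-q_{j}$. Then every optimal point has $x_{j}=q_{j}+\Delta$.
\end{lemma}
\begin{proof}
Let $\bm{x}=A\bm{y}$ be optimal. No coordinate of $\bm{x}$ exceeds that of $\bm{q}$ by more than $\Delta$, so $y_{l'}\leq\Delta-g_{l'}$ for all $l'$. Since $x_{i}\geq p_{i}-\Delta$, some $l'$ satisfies
$$
p_{i}-\Delta\leq a_{il'}+y_{l'}\leq a_{il'}+\Delta-g_{l'}\leq\Delta-h_{i}=p_{i}-\Delta.
$$
Equality holds throughout, whence $l'=l$ and $y_{l}=\Delta-g_{l}$. Therefore $q_{j}+\Delta\geq x_{j}\geq a_{jl}+y_{l}=q_{j}+\Delta$.
\end{proof}

\subsection{Envelopes of Segments}

We regard nonvertical segments in the plane as partially defined affine functions. Their \emph{envelope} is their pointwise maximum. A \emph{corner} is an abscissa, other than that of an endpoint of a segment, at which the envelope is defined and changes slope.

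\begin{theorem}[Hart and Sharir \cite{Hart86}, Wiernik and Sharir \cite{Wiernik88}]\label{T-DS}
The largest number of linear pieces in the envelope of $s$ segments is $\Theta(s\alpha(s))$.
\end{theorem}

It follows that there is $c_{0}>0$ such that, for every $s\geq2$, some $s$ segments have an envelope with at least $c_{0}s\alpha(s)$ corners. Indeed, endpoints account for at most $2s$ boundaries between pieces, which settles all sufficiently large $s$. For the remaining $s$, long segments tangent to a parabola give $s-1$ corners.

We also need a standard refinement of the upper bound (compare \cite{Aronov97}).

\begin{lemma}\label{L-chains}
If $d$ partially defined piecewise affine functions consist of $N$ segments in all, then their envelope has $O((N+d)\alpha(d))$ pieces.
\end{lemma}
\begin{proof}
Sort the endpoints by abscissa and cut the axis at every $d$th of them. Each of the $O(N/d+1)$ open intervals contains fewer than $d$ endpoints and is spanned by at most $d$ segments. It thus meets at most $2d$ segments, and Theorem~\ref{T-DS} applies.
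\end{proof}

The last observation serves to switch between parts of a construction.

\begin{lemma}\label{L-switch}
For any disjoint compact intervals $E_{1},\ldots,E_{d}$ and any number $M$, there are affine functions $C_{1},\ldots,C_{d}$ such that $C_{\nu}\geq C_{\nu'}+M$ on $E_{\nu}$ for all $\nu'\ne\nu$.
\end{lemma}
\begin{proof}
Take a convex piecewise affine function with one breakpoint inside each gap between the intervals and no others. Multiply its affine pieces by a large constant.
\end{proof}

\section{Optimization on a Linear Span}

Throughout this section $S=\spn(A)$, where $A$ is a real matrix.

\subsection{An Upper Bound on Breakpoints}

\begin{theorem}\label{T-upper}
Suppose that $A\in\mathbb{R}^{n\times k}$ and that $m$ points move uniformly. Then $\Delta(t)$ and the trajectory \eqref{E-K} have $O(mn^{2}k\,\alpha(\min(n,k)))$ breakpoints.
\end{theorem}
\begin{proof}
We show that the minimum in \eqref{E-ghf} contributes no factor $\alpha$, and then estimate the outer maximum in two ways. All functions are restricted to a compact interval with their finitely many breakpoints in its interior.

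Each $g_{l}$ is convex, and its slopes lie in the set $V$ of slopes of the functions $-r_{j\nu}(t)$. This set has at most $mn$ elements and does not depend on $l$. The slopes of $h_{i}$ also lie in $V$. The rank of a slope is its position in the increasing order of $V$.

Suppose the slope of $h_{i}$ increases from $v$ to $v'$ at time $t$, and let $l$ attain the minimum at $t$. The function $g_{l}-a_{il}$ touches $h_{i}$ from above, so its left slope is at most $v$ and its right slope is at least $v'$. Hence the total increase of rank along $h_{i}$ is at most that along all the $g_{l}$ together, which is at most $kmn$. The total decrease is then at most $(k+1)mn$. Thus $h_{i}$ has at most $(2k+1)mn$ breakpoints.

Cut the graph of each $f_{i}$ at the breakpoints of $p_{i}$, $h_{i}$ and all the $g_{l}$. This gives $N=O(mn^{2}k)$ segments in total. By Lemma~\ref{L-chains} with $d=n$, their envelope $2\Delta$ has $O(mn^{2}k\,\alpha(n))$ pieces.

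For the second estimate, note that a column that attains the minimum at an interior point of one of these segments attains it on the whole segment. Assign each segment to one such column, and let $F_{l}$ be the envelope of the $N_{l}$ segments assigned to $l$. At a corner of $F_{l}$, segments of two rows $i\ne i'$ cross. The term $g_{l}$ cancels in their difference, so the corner is an isolated zero of
$$
p_{i}(t)-p_{i'}(t)-a_{il}+a_{i'l}.
$$
This function has at most $2m$ pieces, and so at most $2m$ isolated zeros. Therefore $F_{l}$ has $O(N_{l}+mn^{2})$ pieces. These numbers sum to $O(mn^{2}k)$, and Lemma~\ref{L-chains} with $d=k$ shows that $2\Delta=\max_{l}F_{l}$ has $O(mn^{2}k\,\alpha(k))$ pieces.

Finally, each breakpoint of the trajectory is one of $\Delta$ or of some $h_{i}$.
\end{proof}

\subsection{A Matching Lower Bound}

The plan is to reproduce one envelope with about $nk\,\alpha(\min(n,k))$ corners in each of about $n$ time windows. Segments of different slopes drift apart between windows, and we spend one column per slope to cancel the drift. For this to be affordable, a set of $s$ such columns must serve $s$ segments in a typical row, and these segments have to be collinear. The next lemma provides the required arrangement.

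For an integer $u$, we call the interval $(u-1/4,u+1/4)$ \emph{slot} $u$.

\begin{lemma}\label{L-lines}
For any integers $s\geq2$ and $R\geq1$, there are numbers $\beta_{1},\ldots,\beta_{s}$, an indexed family of at most $2Rs^{s}$ lines with slopes among these numbers, and a family of segments, each assigned to a line containing it, such that:
\begin{enumerate}
\item[(i)] every segment lies over one of the slots $1,\ldots,s$, and every line is assigned at most one segment over each slot;
\item[(ii)] the envelope of the segments has at least $c_{0}Rs^{s+1}\alpha(s)$ corners.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a configuration of $s$ segments with at least $c_{0}s\alpha(s)$ corners, and let $\beta_{\kappa}$ be the slope of its segment $\kappa$. Consider the box
$$
Z=\{1,\ldots,s\}^{s-1}\times\{1,\ldots,Rs\}
$$
and the basis $\bm{v}_{1}=\bm{e}_{1}$, $\bm{v}_{\kappa}=\bm{e}_{1}+\bm{e}_{\kappa}$, $\kappa=2,\ldots,s$, of $\mathbb{Z}^{s}$, where the $\bm{e}_{\kappa}$ are the usual unit vectors. Define an ordinary linear map $P$ into the plane by $P(\bm{v}_{\kappa})=(\theta_{\kappa},\theta_{\kappa}\beta_{\kappa})$.

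If all $\theta_{\kappa}=1$, then $P(\bm{z})$ has abscissa $z_{1}$. We take the $\theta_{\kappa}$ linearly independent over $\mathbb{Q}$ and so close to $1$ that $P(\bm{z})$ lies over slot $z_{1}$ for all $\bm{z}\in Z$. These points have distinct abscissas. Shrink the configuration toward the origin and translate a copy by each $P(\bm{z})$. After sufficient shrinking, the copies lie over disjoint intervals inside their slots. Since $|Z|=Rs^{s}$, this gives (ii).

For each $\kappa$, divide $Z$ into maximal progressions with step $\bm{v}_{\kappa}$. Along a progression the copies of segment $\kappa$ are collinear, because $P(\bm{v}_{\kappa})$ has slope $\beta_{\kappa}$. We assign them to one line. The coordinate $z_{1}$ increases along the progression, which gives (i). A progression starts at a point with $z_{1}=1$ or $z_{\kappa}=1$. There are thus at most $2|Z|/s$ lines for each $\kappa$, and at most $2|Z|$ in all.
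\end{proof}

Next we show that $\bm{p}$ and $\bm{q}$ can be prescribed on separate sets of rows, and that $m$ points can repeat a given motion $m$ times.

\begin{lemma}\label{L-points}
Let $I$ and $J$ be disjoint nonempty sets of rows of $A$, let $b_{i}(t)$, $i\in I$, and $c_{j}(t)$, $j\in J$, be affine functions, and put
$$
\hat{g}_{l}(t)=\max_{j\in J}(a_{jl}-c_{j}(t)).
$$
For any compact interval $E$ and any $m\geq1$, there are $m$ uniformly moving points with zero addends, disjoint intervals $E+t_{\nu}$, affine functions $C_{\nu}$, $\nu=1,\ldots,m$, and a constant $L$ such that, for $t\in E+t_{\nu}$, $i\in I$, $j\in J$ and all $l$,
\begin{gather*}
p_{i}(t)=b_{i}(t-t_{\nu})+C_{\nu}(t)+L,
\qquad
q_{j}(t)=c_{j}(t-t_{\nu})-C_{\nu}(t),
\\
g_{l}(t)=\hat{g}_{l}(t-t_{\nu})+C_{\nu}(t),
\end{gather*}
and the maximum that defines $2\Delta(t)$ is attained only at rows in $I$.
\end{lemma}
\begin{proof}
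Choose any shifts $t_{\nu}$ that make the intervals disjoint. Let point $\nu$ have coordinates $b_{i}(t-t_{\nu})+C_{\nu}(t)+L$ in $I$, $c_{j}(t-t_{\nu})-C_{\nu}(t)$ in $J$, and $L/2$ elsewhere. The first two equalities hold for all $L$ if the $C_{\nu}$ are taken from Lemma~\ref{L-switch} with $M$ large.

Now let $L$ grow, with everything else fixed. On the intervals $E+t_{\nu}$, the rows outside $J$ contribute at most $-L/2+O(1)$ to $g_{l}$, which gives the third equality. Then $f_{i}=L+O(1)$ for $i\in I$, and $f_{i}\leq L/2+O(1)$ for all other rows.
\end{proof}

\begin{theorem}\label{T-lower}
For any $n,k\geq16$, there is $A\in\mathbb{R}^{n\times k}$ with the following property. For every $m\geq1$, there are $m$ uniformly moving points with zero addends such that $\Delta(t)$ and every optimal trajectory have $\Omega(mn^{2}k\,\alpha(\min(n,k)))$ breakpoints. Any matrix obtained by appending real rows to $A$ has the same property.
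\end{theorem}
\begin{proof}
We construct an envelope, encode it in the matrix, and verify that its corners reappear in $\Delta$. Let $s\geq2$ be the largest integer with $4s^{s}\leq\min(n,k)$. Then $\alpha(s)=\Omega(\alpha(\min(n,k)))$. Put
$$
R=\lfloor n/(4s^{s})\rfloor,
\qquad
G=\lfloor k/(3s)\rfloor,
\qquad
W=\lfloor n/6\rfloor,
\qquad
T=Gs+2.
$$

\emph{The envelope.}
Let $I$ index the lines of Lemma~\ref{L-lines}, so that $|I|\leq n/2$, and let line $i$ have slope $\beta_{\kappa(i)}$. For $\gamma=1,\ldots,G$, translate the whole arrangement to the right by $(\gamma-1)s$. This translate occupies the slots $(\gamma-1)s+1,\ldots,\gamma s$, which we call group $\gamma$. In it, line $i$ has an equation
$$
\psi_{i\gamma}(\tau)=\beta_{\kappa(i)}\tau+d_{i\gamma}.
$$
Since $Gs\geq k/6$ and $Rs^{s}\geq n/8$, the envelope $\Phi(\tau)$ of all the segments has at least $c_{0}nk\,\alpha(s)/48$ corners.

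If line $i$ has a segment over slot $u$, denote the projection of that segment by $[\lambda_{iu},\mu_{iu}]$. Otherwise put $\lambda_{iu}=u+1/8$ and $\mu_{iu}=u-1/8$.

\emph{The columns and the rows in $I$.}
Let $\varepsilon>0$ be a small number, to be fixed below. For each column $l$ we specify an interval $K_{l}=[\xi_{l},\eta_{l}]$, a number $\pi_{l}$, and the entries $a_{il}$, $i\in I$.

For each group $\gamma$ and each $\kappa=1,\ldots,s$, there is a \emph{carrier} column $l=(\gamma,\kappa)$ with
$$
K_{l}=[(\gamma-1)s+3/4,\ \gamma s+1/4],
\qquad
\pi_{l}=\beta_{\kappa},
\qquad
a_{il}=\begin{cases}-\varepsilon d_{i\gamma},&\text{if $\kappa=\kappa(i)$},\\ -1,&\text{otherwise}.\end{cases}
$$
For each slot $u=1,\ldots,Gs$, there are two \emph{cutter} columns with $\pi_{l}=0$, given by
\begin{align*}
K_{l}&=\{u-1/4\},& a_{il}&=\lambda_{iu}-(u-1/4);
\\
K_{l}&=\{u+1/4\},& a_{il}&=(u+1/4)-\mu_{iu}.
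\end{align*}
These cutter entries lie in $(0,1/2)$. We now have $3Gs\leq k$ columns, and we repeat a cutter to obtain exactly $k$.

\emph{The rows in $J$.}
The set $J$ consists of $3W\leq n/2$ further rows $(\omega,\sigma)$, where $\omega=1,\ldots,W$ and $\sigma=-1,0,1$. Their entries are
$$
a_{(\omega,-1),l}=\xi_{l}-\varepsilon\pi_{l}\omega T,
\quad
a_{(\omega,0),l}=-\varepsilon\pi_{l}\omega T,
\quad
a_{(\omega,1),l}=-\eta_{l}-\varepsilon\pi_{l}\omega T.
$$
All rows outside $I\cup J$, including appended ones, are arbitrary. We put
$$
b_{i}(t)=\varepsilon\beta_{\kappa(i)}t,
\qquad
c_{(\omega,\sigma)}(t)=-D_{\omega}(t)-\sigma(t-\omega T),
$$
where the $D_{\omega}$ are given by Lemma~\ref{L-switch} for the windows $[\omega T,\omega T+T-1]$. The number $M$ is chosen after $\varepsilon$, and so large that on window $\omega$ only the three rows $(\omega,\sigma)$ can attain the maximum in any $\hat{g}_{l}$. With $\tau=t-\omega T$, on this window we have
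$$
\hat{g}_{l}(t)=D_{\omega}(t)+\max(\xi_{l}-\tau,\,0,\,\tau-\eta_{l})-\varepsilon\pi_{l}\omega T,
$$
and therefore
\begin{equation}\label{E-term}
b_{i}(t)-a_{il}+\hat{g}_{l}(t)-D_{\omega}(t)
=
\dist(\tau,K_{l})-a_{il}+\varepsilon\beta_{\kappa(i)}\tau+\varepsilon(\beta_{\kappa(i)}-\pi_{l})\omega T.
\end{equation}
The right-hand side does not depend on $M$.

\emph{Recovery of the corners.}
Let $\tau_{0}$ be a corner of $\Phi$ in slot $u$ of group $\gamma$, and let $i\in I$. Near $\tau_{0}$, the term \eqref{E-term} of the carrier $(\gamma,\kappa(i))$ is exactly $\varepsilon\psi_{i\gamma}(\tau)$, whatever the window. As $\varepsilon\to0$, the other terms converge uniformly on the window, and their limits at $\tau_{0}$ are as follows:
\begin{enumerate}
\item[1)] at least $1/2$ for any other carrier;
\item[2)] positive for a cutter of another slot, since then $\dist(\tau_{0},K_{l})>1/2$;
\item[3)] $\tau_{0}-\lambda_{iu}$ and $\mu_{iu}-\tau_{0}$ for the cutters of slot $u$.
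\end{enumerate}
A corner is not the abscissa of an endpoint. Hence both numbers in 3) are positive if line $i$ has a segment over $\tau_{0}$, and one of them is negative otherwise.

There are finitely many corners, windows, rows and columns. We can thus fix one small $\varepsilon$ such that the following holds near every corner in every window. For a row with a segment over $\tau_{0}$, the minimum of \eqref{E-term} over $l$ equals $\varepsilon\psi_{i\gamma}(\tau)$ and is attained only at the carrier $(\gamma,\kappa(i))$. For any other row in $I$, the minimum is smaller than all these values. In this neighborhood, therefore,
$$
\max_{i\in I}\min_{l}\bigl(b_{i}(t)-a_{il}+\hat{g}_{l}(t)\bigr)=D_{\omega}(t)+\varepsilon\Phi(t-\omega T).
$$

Apply Lemma~\ref{L-points} with an interval $E$ that contains all the windows. Near each time $t_{\nu}+\omega T+\tau_{0}$, the function $2\Delta(t)$ differs from $\varepsilon\Phi(t-t_{\nu}-\omega T)$ by an affine function. These times are distinct breakpoints of $\Delta$, and there are at least $mWc_{0}nk\,\alpha(s)/48$ of them, as required.

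It remains to consider an arbitrary optimal trajectory. Near any of these times, a row with $f_{i}=2\Delta$ has a unique minimizing column $l$, which is a carrier with $\tau_{0}$ in the interior of $K_{l}$. The maximum in $g_{l}$ is then attained at the row $j=(\omega,0)$. By Lemma~\ref{L-forced}, $x_{j}(t)=q_{j}(t)+\Delta(t)$ throughout the neighborhood. Since $q_{j}$ is affine there, the trajectory has a breakpoint too.
\end{proof}

For one point with zero addend, $2\Delta$ is the distance from the point to the tropical polytope generated by the columns of $A$, in the tropical metric $\max_{i}(x_{i}-r_{i})-\min_{i}(x_{i}-r_{i})$. Along a line, this distance thus has $\Theta(n^{2}k\,\alpha(\min(n,k)))$ breakpoints in the worst case. By the proof of Theorem~\ref{T-upper}, the nearest point $A(\bm{r}^{-}A)^{-}$ has only $O(n^{2}k)$.

\subsection{Length of Formulas}

We first bound the number of independent breakpoints that a formula can produce in one variable.

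\begin{lemma}\label{L-formula}
A formula with $N\geq1$ occurrences of its only variable $t$ is equivalent to a formula with at most $8N$ constants, whose shape belongs to a finite list that depends only on $N$. All its breakpoints are algebraic over the field generated by these constants.
\end{lemma}
\begin{proof}
Replace each subformula without $t$ by its value. There remain $N$ variable leaves and $N-1$ nodes with $t$ in both arguments. Each of these $2N-1$ nodes is followed by a possibly empty chain of operations with one constant argument. Such a chain computes a map $y\mapsto\min(\max(ay+b,c),d)$, where the maximum or the minimum may be absent, because each operation with a constant preserves this class of maps. This proves the first statement.

By induction, every subformula of the new formula is continuous and piecewise polynomial in $t$, with coefficients in the field. At a time where one polynomial gives way to another, their nonzero difference vanishes. This proves the second statement on every interval where the formula is piecewise affine, which is the sense in which it is meant and the only case used below.
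\end{proof}

\begin{theorem}\label{T-formula}
For every $A\in\mathbb{R}^{n\times k}$, the solution \eqref{E-K} gives a formula for $\Delta$ of length $O(mn^{2}k)$. For any $n\geq3$ and $k\geq2$, there is a rational $n\times k$ matrix such that, for all $m\geq1$, every formula for $\Delta$ has length $\Omega(mn^{2}k)$. The lower bound remains valid when real rows are appended to this matrix.
\end{theorem}
\begin{proof}
Substitution of \eqref{E-pq} into \eqref{E-ghf} gives the upper bound. For the lower bound, we show that $\Omega(mn)$ variables must each occur $\Omega(nk)$ times.

Put $d=\lfloor(n-1)/2\rfloor$. For a $d\times k$ matrix $(a_{il})$, define
$$
\Psi(t)=\max_{1\leq i\leq d}\min_{1\leq l\leq k}(|t-l|-a_{il}),
\qquad
t_{il}=l+(1+a_{il}-a_{i,l+1})/2,\quad l<k.
$$
First let $a_{il}=(-1)^{l}i/(8d)$. On $[l,l+1]$, the minimum for row $i$ equals $1/2-|t-t_{il}|$, and the columns other than $l$ and $l+1$ give at least $7/8$. The points $t_{il}$ are distinct, so at $t_{il}$ row $i$ is strictly above the other rows. These strict inequalities persist in an open box $Q$ around the matrix. For every matrix in $Q$, the function $t+\Psi(t)$ therefore has breakpoints at all $d(k-1)$ points $t_{il}\in(1,k)$.

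Let $Q_{0}$ consist of the matrices in $Q$ for which $t+\Psi(t)$ is given on $[1,k]$ by a formula with fewer than $d(k-1)/8$ occurrences of $t$. By Lemma~\ref{L-formula} and the Tarski--Seidenberg theorem, $Q_{0}$ is semialgebraic. If the entries $a_{il}$ are algebraically independent over $\mathbb{Q}$, then so are the $t_{il}$. These numbers cannot all be algebraic over a field with fewer than $d(k-1)$ generators, so the matrix is not in $Q_{0}$. Thus $Q_{0}$ has empty interior and, being semialgebraic, is nowhere dense.

Take a rational matrix in $Q\setminus Q_{0}$ as the first $d$ rows of $A$. Let row $d+1$ be $(1,\ldots,k)$, and let rows $d+2,\ldots,n$ be $(-1,\ldots,-k)$.

Consider a variable $r_{j\nu}$ with $d+2\leq j\leq n$, and set it to $-2t$. Give all points the coordinate $L$ in the first $d$ rows and $0$ in row $d+1$. Set all other coordinates, including those in appended rows, to $L/2$, and all addends to $0$. For large $L$ and $t\in[1,k]$, \eqref{E-ghf} yields
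$$
g_{l}=\max(l,\,2t-l)=t+|t-l|,
\qquad
2\Delta=L+t+\Psi(t).
$$
Hence $r_{j\nu}$ occurs at least $d(k-1)/8$ times in any formula for $\Delta$. There are at least $md$ such variables.
\end{proof}

\section{Constrained Location Problems}

We now turn to the two feasible sets of \cite{Krivulin12},
$$
S_{0}=\{\bm{x}\in\mathbb{R}^{n}\mid B\bm{x}=\bm{x}\},
\qquad
S_{1}=\{\bm{x}\in\mathbb{R}^{n}\mid B\bm{x}\leq\bm{x}\}.
$$

\subsection{Equality and Inequality Constraints}

\begin{theorem}\label{T-eq}
Suppose that $B$ is an irreducible $n\times n$ matrix with $\Tr(B)=0$, and let $S=S_{0}$. Then the solution \eqref{E-K} with $A=B^{+}$ gives a formula for $\Delta$ of length $O(mn^{3})$ and, under uniform motion, an optimal trajectory with $O(mn^{3}\alpha(n))$ breakpoints.

For all $n\geq32$ and $m\geq1$, both bounds are tight:
\begin{enumerate}
\item[(i)] for some such $B$ and some $m$ uniformly moving points with zero addends, $\Delta(t)$ and every optimal trajectory have $\Omega(mn^{3}\alpha(n))$ breakpoints;
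\item[(ii)] for some such $B$ with rational entries, every formula for $\Delta$ has length $\Omega(mn^{3})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $B^{+}$ has at most $n$ columns, the upper bounds follow from Theorems~\ref{T-K}, \ref{T-upper} and~\ref{T-formula}.

Put $k=\lfloor n/2\rfloor$, and take an $(n-k)\times k$ matrix from Theorem~\ref{T-lower} for (i), or from Theorem~\ref{T-formula} for (ii). Let $\Lambda$ be an integer greater than the absolute values of its entries. Place above it a $k\times k$ block with $\Lambda$ on the diagonal and $-\Lambda$ elsewhere, and then subtract $\Lambda$ from all entries. The subtraction does not change the span, so the lower bound holds for the resulting $n\times k$ matrix $A$. Its entries lie in $[-2\Lambda,0]$.

Complete $A$ to a square matrix $B$ by columns with all entries $-2\Lambda$. Then $B$ is irreducible and $\Tr(B)=0$. In the entry $\{BA\}_{il}=\max_{j}(b_{ij}+a_{jl})$, the term $j=l$ equals $a_{il}$ and all other terms are at most $-2\Lambda$. Hence $BA=A$, and the first $k$ columns of every positive power of $B$, and so of $BB^{\ast}$, form the matrix $A$. The remaining columns of $BB^{\ast}$ are negative. Therefore $B^{+}=A$ and $S_{0}=\spn(A)$.
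\end{proof}

The situation is different for $S_{1}$, when $B$ is irreducible and $\Tr(B)\leq0$. The vector $\bm{y}=(\bm{q}^{-}B^{\ast})^{-}$ is the greatest solution of $B^{\ast}\bm{y}\leq\bm{q}$. Since $B^{\ast}B^{\ast}=B^{\ast}$, the vector $B^{\ast}\bm{y}\geq\bm{y}$ is also a solution, and so equals $\bm{y}$. Thus $h_{i}=g_{i}$ in \eqref{E-ghf}, and we recover the shorter expression known from \cite{Krivulin14},
$$
\Delta=\sqrt{\bm{q}^{-}B^{\ast}\bm{p}}.
$$
It has length $O(mn^{2})$. Under uniform motion, $2\Delta=\max_{i}(p_{i}+g_{i})$ is a maximum of $n$ convex functions with $O(mn)$ pieces each. Hence $\Delta$ and the trajectory $x_{i}=\Delta-g_{i}$ have $O(mn^{2})$ breakpoints. By Theorem~\ref{T-eq}, no preprocessing of the matrix yields a similar simplification for all equality constraints.

\subsection{An Example}

The way in which two rows take turns in the outer maximum can be seen with one point and zero addend. Let $S=\spn(A)$, where
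$$
A=\left(\begin{array}{rrr}1&-1&1\\-1&1&-1\\4&8&12\\-4&-8&-12\end{array}\right),
\qquad
\bm{r}(t)=\left(\begin{array}{r}1\\1\\t\\-t\end{array}\right).
$$
For $4\leq t\leq12$, we have $g_{l}=|t-4l|$ and $f_{3}=f_{4}=0$, whereas
\begin{align*}
f_{1}&=\min(|t-4|,\ |t-8|+2,\ |t-12|),
\\
f_{2}&=\min(|t-4|+2,\ |t-8|,\ |t-12|+2).
\end{align*}
The minimum $\Delta=\max(f_{1},f_{2})/2$ equals $1$ at even $t$ and $3/2$ at odd $t$, and is affine between consecutive integers. Each of the first two rows contributes one peak for each pair of adjacent columns, as in the proof of Theorem~\ref{T-formula}.

\end{document}
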